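\documentclass[9pt,twocolumn,technote,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\vep}{\varepsilon}
\newcommand{\G}{\mathcal{G}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\els}{ess\,lim\,sup}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{definition}{\bf Definition}
\newtheorem{remark}{\bf Remark}

\begin{document}
\title{Barrier-Based Continuous Control of Perturbed Integrator Chains with a Vanishing, Sign-Changing Gain: An Exact Solvability Condition for H\"older Gain Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
This paper determines what must be known about the control gain of a perturbed chain of integrators for a continuous deterministic feedback to confine the state to a predefined, possibly shrinking, neighborhood of the origin. The state is measured exactly, the perturbation is locally bounded with arbitrary growth, and the gain may vanish and change sign. For any class of locally H\"older gains, a controller exists if and only if there is a dense set of instants at which the members of the class cannot be arbitrarily flat. Thus one controller serves all nonzero analytic gains, whereas none serves all smooth nonnegative gains with at most one zero. If moreover the perturbation is bounded, the gain is bounded and uniformly H\"older, and the neighborhood is a fixed ball, an explicit ultimate bound on the control is achieved without knowledge of these bounds. For one integrator and a gain that is persistently exciting on every time scale, this bound tends, as a design parameter tends to zero, to the least amplitude needed by a controller that knows the gain and the perturbation bound.
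\end{abstract}

\section{Introduction}

Barrier function-based sliding mode controllers confine the state of an uncertain system to a predefined neighborhood of the origin without knowing the size of the uncertainty \cite{OFLH,LHCOF}. The standard model is a chain of $r$ integrators driven by $\gamma(t)u+\phi(t)$. For this model, Chitour, Obeid, Laghrouche and Fridman \cite{COLF} designed continuous controllers which need no upper bound on $\gamma$ and accept an unbounded $\phi$ with a known growth envelope. They also obtained bounded adaptive gains when $\gamma$ is constant and $\phi$ is Lipschitz.

These results keep one assumption, namely $\gamma(t)\ge\gamma_m>0$. It is shared by higher order sliding mode control \cite{Levant} and by recent prescribed performance and adaptive designs \cite{GVKB,KK}. It fails as soon as the actuation fades or reverses, for instance when $\gamma(t)=\sin t$. The ideal control $-\phi/\gamma$ then has poles, and the usual aim of making $u$ follow it loses its meaning. Two questions arise:
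\begin{itemize}
\item Which prior knowledge of $\gamma$ is really needed to guarantee a predefined neighborhood?
\item How large must the control be when $\gamma$ has zeros, and can this size be attained without overestimation?
\end{itemize}

Earlier work relaxes the assumption on $\gamma$ in three ways:

(a) Nussbaum gains and switching logics;

(b) persistence of excitation;

(c) extremum seeking.

Approach (a) removes the need to know the sign of $\gamma$ \cite{Nussbaum,MD,OPH}. Combined with funnel control, it enforces a predefined neighborhood \cite{IRS,BIR,Survey}. It also covers time-varying gains \cite{Chen}, but these are required to keep one sign and to stay away from zero.

Approach (b) lets a nonnegative gain vanish, provided that its integral over windows of a given length is bounded below \cite{CCLS}. It concerns the stabilization of unperturbed linear systems.

Approach (c) is the closest to the present work. It tolerates gains that cross zero \cite{SK} or vanish intermittently \cite{AP}; see also \cite{LLMHY} for approximate overshoot constraints. Its conclusions are practical stability properties, valid once a dither has been tuned fast enough for the plant at hand. It does not enforce a given neighborhood against perturbations of unknown size. To the best of our knowledge, no condition on the gain that is both necessary and sufficient for this objective is available.

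In this paper both questions are addressed for deterministic controllers that measure the state exactly.

The first result treats perturbations of arbitrary growth and an arbitrary class of gains with a mild regularity, such as local H\"older continuity. A controller exists if and only if the class is non-flat at a dense set of instants. Non-flatness at $\tau$ means that, for some positive nonincreasing function $\omega$, no gain of the class is $o(\omega)$ as $t\uparrow\tau$. The condition involves neither the sign of the gain, nor the order $r$, nor the neighborhood. In particular, knowing the control direction is neither necessary nor sufficient, and there is no largest class for which the problem is solvable.

The second result treats bounded perturbations, bounded and uniformly H\"older gains from such a class, and a fixed ball. We give an explicit lower bound $U_\gamma$ on the amplitude of every controller, including those that know $\gamma$ and the perturbation bound. We then construct a controller, without this knowledge, whose ultimate amplitude is bounded in terms of the same quantity. For $r=1$ and a gain that is persistently exciting on every time scale, the two bounds agree in the limit of a design parameter. For $r\ge2$ the upper bound involves a smaller ball and a larger perturbation bound. Transient peaks of the control are finite but are not estimated.

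Several ingredients come from earlier work. Probing with alternating signs and growing amplitude is due to Nussbaum \cite{Nussbaum}. Switching at thresholds that accumulate at the boundary of the target is in the spirit of Miller and Davison \cite{MD}, and gains that diverge at a chosen instant are used in prescribed-time control \cite{SWHK}. The regulator of Section~\ref{sec:case2} uses short test inputs, as in \cite{Kry}, and a follow-the-leader rule \cite{CBL}. Asking for the exact limits of feedback follows Xie and Guo \cite{XG}.

The problem is stated in Section~\ref{sec:problem}, and Section~\ref{sec:prelim} contains preliminary material. Sections~\ref{sec:case1} and~\ref{sec:case2} present the two results, and Section~\ref{sec:conclusion} concludes.

\section{Problem statement}\label{sec:problem}

Let $r\ge1$. The plant is
\begin{equation}\label{eq:plant}
\dot z_i=z_{i+1},\ \ 1\le i\le r-1,\qquad \dot z_r=\gamma(t)u+\phi(t),
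\end{equation}
with state $z\in\R^r$ and scalar input $u$. The gain $\gamma$ and the perturbation $\phi$ are always measurable and locally bounded on $\R_+$. Since impossibility results will be proved, the notion of controller has to be a wide one.

\begin{definition}\label{def:controller}
A \emph{history} is a Lipschitz map $[0,t]\to\R^r$, $t\ge0$. A \emph{controller} is a real-valued map $C$, defined on a set of histories, with the following property. For every locally Lipschitz $z:\R_+\to\R^r$, the times $t$ at which $u(t)=C(z|_{[0,t]})$ is defined form an interval $[0,T)$, $0<T\le\infty$, on which $u$ is continuous.

A \emph{trajectory} is a locally Lipschitz function $z$ on an interval $[0,S)$ or $[0,S]$ along which $u$ is defined and \eqref{eq:plant} holds almost everywhere.
\end{definition}

This allows memory, switching, explicit time dependence and barrier gains. The time $T$ is the instant, if any, at which the controller breaks down along the path $z$.

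Fix a continuous function $\mu:\R_+\to(0,\infty)$ and a time $\bar t>0$. A controller \emph{achieves the objective} for $(\gamma,\phi)$ if, for every initial state, every trajectory extends to $\R_+$ and every trajectory on $\R_+$ satisfies
\begin{equation}\label{eq:objective}
|z(t)|<\mu(t)\quad\text{for all }t\ge\bar t,\ \text{ and for all }t\ge0\text{ if }z(0)=0.
\end{equation}

Fix also a modulus $\varpi$, that is, a continuous increasing function on $\R_+$ with $\varpi(0)=0$. Let $\G$ be the set of gains with the following property. For every $\tau>0$ there are $h,L>0$ such that, on $(\tau-h,\tau)$,
\begin{equation}\label{eq:regular}
\gamma=\lambda\tilde\gamma,\quad \tfrac1L\le\lambda\le L,\quad
|\tilde\gamma(t)-\tilde\gamma(t')|\le L\varpi(|t-t'|),
\end{equation}
with $\lambda$ measurable. Any $\varpi$ is allowed in the theorems. In the examples, $\varpi(h)=1/\ln(e+1/h)$, so that $\G$ contains all locally H\"older gains, whatever their exponent.

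Two situations are studied.

\smallskip
\noindent{\bf Case 1:} $\gamma$ is an {\bf unknown} member of a {\bf known} nonempty class $\Gamma\subset\G$, and $\phi$ is arbitrary.

\smallskip
\noindent{\bf Case 2:} in addition, $\mu\equiv\vep$ is constant and, for all $t,t'\ge0$,
\begin{equation}\label{eq:case2}
|\phi(t)|\le\phi_M,\quad |\gamma(t)|\le L,\quad |\gamma(t)-\gamma(t')|\le L\varpi(|t-t'|),
\end{equation}
where $\phi_M>0$ and $L\ge1$ are {\bf unknown}.

\begin{remark}
Taking $\tilde\gamma$ constant in \eqref{eq:regular} shows that $\G$ contains every locally bounded measurable gain $\gamma\ge\gamma_m>0$. Case 1 therefore includes the uncertainties of \cite{COLF}, and no envelope of $\phi$ is needed. The targets of \cite{COLF} are shrinking sublevel sets of a Lyapunov function. They contain balls of continuous positive radius, so they are covered by \eqref{eq:objective}.
\end{remark}

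\section{Preliminaries}\label{sec:prelim}

\begin{definition}\label{def:flat}
{\bf(Flatness)} A \emph{gauge} at $\tau>0$ is a positive nonincreasing function $\omega$ on $[0,\tau)$. A class $\Gamma$ is \emph{non-flat at $\tau$} if there is a gauge such that
\begin{equation}\label{eq:nonflat}
\els_{t\uparrow\tau}\frac{|\gamma(t)|}{\omega(t)}>0\quad\text{for every }\gamma\in\Gamma .
\end{equation}
Otherwise $\Gamma$ is \emph{flat at $\tau$}.
\end{definition}

The gauge may tend to zero arbitrarily fast, but it must be common to the whole class. One can always assume $\omega\le1$.

\smallskip
\noindent{\bf Notations:} We write $a^+=\max\{a,0\}$ and set $\sgn0=1$. Let
\[
c_r=\frac{2}{3^r-1},\qquad d_r=2(3^{r-1}-2^{r-1})c_r .
\]
Thus $c_1=1$, $d_1=0$, and $c_r\le1$, $d_r<4/3$ for all $r$.

\smallskip
We now reduce \eqref{eq:plant} to a scalar equation. Choose a smooth function $\rho>0$ with $|\rho^{(j)}|\le c_r\mu$ for $0\le j\le r-1$. A sum of integer translates of a bump function, with small positive coefficients, has this property. If $\mu\equiv\vep$, take $\rho\equiv c_r\vep$. Let
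\[
\zeta(t)=\chi_0(t)\sum_{i=1}^r z_i(0)\frac{t^{i-1}}{(i-1)!},
\]
where $\chi_0$ is smooth, equals $1$ near $0$ and vanishes on $[\bar t,\infty)$. Define the sliding variable
\begin{equation}\label{eq:x}
x=\Big(\frac{d}{dt}+1\Big)^{r-1}w,\qquad w=\frac{z_1-\zeta}{\rho}.
\end{equation}
It is evaluated by substituting $z_{i+1}$ for $z_1^{(i)}$. Hence $x$ is an affine function of $z$ with smooth coefficients, and $x(0)=0$.

\begin{lemma}\label{lem:reduction}
Along a solution of \eqref{eq:plant}, and as long as $|x|<1$, the following holds.
\begin{itemize}
\item[(a)] $|z-(\zeta,\dots,\zeta^{(r-1)})|<\mu$. In particular, \eqref{eq:objective} holds if $|x|<1$ on $\R_+$.
\item[(b)] $\dot x=gu+f$ with $g=\gamma/\rho$. For every $S>0$ there is $B(S)\ge1$, independent of $u$, such that $|f|\le B(S)$ for a.e. $t\le S$.
\item[(c)] In Case 2, $\rho|f|\le\phi_M+d_r\vep$ for a.e. $t\ge\bar t$.
\end{itemize}
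\end{lemma}

\begin{proof}
Let $P$ be the filter $(d/dt+1)^{-1}$ with zero initial state. Its gain in the supremum norm is one. Since $w^{(j)}(0)=0$ for $j\le r-1$, we have $w^{(j)}=(I-P)^jP^{r-1-j}x$, and so $|w^{(j)}|<2^j$. The Leibniz rule applied to $\rho w$ gives $|z_{i+1}-\zeta^{(i)}|<3^ic_r\mu$. Summing over $0\le i\le r-1$ proves (a). Differentiating \eqref{eq:x} yields $\dot x=gu+f$ with
\[
\rho f=\phi-\zeta^{(r)}-\sum_{j=0}^{r-1}\tbinom rj\rho^{(r-j)}w^{(j)}
+\rho\sum_{j=0}^{r-2}\tbinom{r-1}jw^{(j+1)} .
\]
This proves (b). In Case 2 the first sum vanishes, $\zeta^{(r)}=0$ after $\bar t$, and the last term is at most $2(3^{r-1}-2^{r-1})\rho=d_r\vep$ in modulus.
\end{proof}

\section{Case 1}\label{sec:case1}

\subsection{Adaptive controller design}\label{ssec:design1}

Assume that $\Gamma$ is non-flat at a dense set of instants. Enumerate a countable dense subset $D$ of these instants, and fix a gauge $\omega_\tau\le1$ for each $\tau\in D$. Fix also $\eta\in(0,1/8]$.

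The controller has to keep $x$ away from the barrier $|x|=1$. A gain that diverges only at this barrier may do so at an instant where $\gamma$ is too flat. The divergence is therefore moved to a deadline in $D$, and the distance to the barrier determines how soon this deadline comes.

\smallskip
\emph{Search.} A search starts at a time $t_0$ where the margin $m=1-|x(t_0)|$ lies in $(0,\eta]$. Put $s=\sgn x(t_0)$ and $y=sx$. The deadline $\tau$ is the first element of $D$, in the enumeration, that belongs to $(t_0,t_0+m^2/2)$. Define $t_{j+1}=t_j+\ell_j$, where $\ell_j>0$ is the solution of
\begin{equation}\label{eq:grid}
2\ell_j+\varpi(2\ell_j)=(\tau-t_j)\,\omega_\tau\Big(\frac{t_j+\tau}2\Big).
\end{equation}
Then $\ell_j\le(\tau-t_j)/2$ and $\ell_{j+1}\le\ell_j$. Moreover $t_j\to\tau$, because the right-hand side of \eqref{eq:grid} is bounded below while $t_j$ stays away from $\tau$. On the \emph{stroke} $[t_j,t_{j+1}]$, apply
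\begin{equation}\label{eq:stroke}
u=\frac{(-1)^j}{\ell_j^{5}}\min\{t-t_j,\,t_{j+1}-t\}\;y^+\,\big(y(t_j)+\ell_j-y\big)^+ .
\end{equation}
The last factor prevents a stroke of the wrong sign from pushing $y$ outwards by more than $\ell_j$. The search ends at the first time at which
\begin{equation}\label{eq:stop}
u=0\quad\text{and}\quad y\notin(\eta,\,1-3m/4).
\end{equation}
It is \emph{successful} if $y\le\eta$ at that time.

\smallskip
\emph{Rescue.} After an unsuccessful search, a new one starts at once with the new margin. The sequence of searches up to the first successful one is called a rescue.

\smallskip
\emph{Controller.} Apply $u=0$ until $|x|=1-\eta$, perform a rescue, and repeat.

\smallskip
The control vanishes at every switching instant, so it is continuous. This is a controller in the sense of Definition~\ref{def:controller}, with $T$ the first accumulation point of the switching instants.

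The main result of this section is the following. It is proved in Section~\ref{ssec:proof1}.

\begin{theorem}\label{thm:1}
Let $r\ge1$, $\mu$ and $\bar t$ be given, and let $\Gamma\subset\G$ be nonempty. The following statements are equivalent.
\begin{itemize}
\item[(i)] Some controller achieves the objective for all $\gamma\in\Gamma$ and all locally bounded $\phi$.
\item[(ii)] Some controller achieves the objective for all $\gamma\in\Gamma$ and all bounded $\phi$ with compact support.
\item[(iii)] The instants at which $\Gamma$ is non-flat are dense in $\R_+$.
\end{itemize}
Under (iii), the controller above has property (i). The implication (ii)$\Rightarrow$(iii) does not require $\Gamma\subset\G$.
\end{theorem}

\begin{remark}
By the equivalence of (i) and (ii), knowing a growth envelope of $\phi$ does not enlarge the set of admissible classes. Also, the controller depends on $\Gamma$ only through $\varpi$, the set $D$ and the gauges. Thus the controllers of this one family are, together, as powerful as all controllers.
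\end{remark}

\subsection{Proof of Theorem~\ref{thm:1}}\label{ssec:proof1}

Clearly (i) implies (ii). We start with (ii)$\Rightarrow$(iii). The idea is that the perturbation can hide any bounded effect of the control. The controller must therefore produce an unbounded effect, for all gains at once, with one and the same signal.

\begin{lemma}\label{lem:necessity}
Under (ii), every interval $(a,b]$ with $0<a<b$ contains an instant at which $\Gamma$ is non-flat.
\end{lemma}

\begin{proof}
Take any gain of $\Gamma$, $\phi=0$, and a trajectory on $\R_+$ starting at the origin. Define a path $z$ which equals this trajectory on $[0,a]$ and satisfies $\dot z_i=z_{i+1}$, $\dot z_r=M$ afterwards. Choose the constant $M$ so that $|z(b)|\ge\mu(b)$. Let $u$ be the response of the controller to this path, and let $[0,\tau)$ be its interval of definition. Then $\tau>a$.

Let $\gamma\in\Gamma$, and let $S\le\tau$ be finite. Suppose that $\gamma u$ is essentially bounded on $[0,S)$. Set
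\[
\phi=\dot z_r-\gamma u\ \text{ on }[0,S),\qquad \phi=0\ \text{ on }[S,\infty).
\]
This perturbation is bounded with compact support, and $z|_{[0,S)}$ is a trajectory for $(\gamma,\phi)$. By (ii) it extends to a trajectory on $\R_+$, which coincides with $z$ on $[0,S]$ by continuity. Hence the controller is defined at $z|_{[0,S]}$, and
\begin{equation}\label{eq:S}
S<\tau,\qquad |z(S)|<\mu(S).
\end{equation}

If $\tau>b$, then $u$ is bounded on $[0,b]$, and \eqref{eq:S} with $S=b$ contradicts the choice of $M$. So $\tau\in(a,b]$. Since \eqref{eq:S} is false for $S=\tau$, the function $\gamma u$ is essentially unbounded near $\tau$ for every $\gamma\in\Gamma$. The gauge
\[
\omega(t)=\Big(1+\max_{[0,t]}|u|\Big)^{-1}
\]
does not depend on $\gamma$, and $|\gamma|/\omega\ge|\gamma u|$. This gives \eqref{eq:nonflat}.
\end{proof}

We turn to (iii)$\Rightarrow$(i). The first lemma uses only the continuity of $x$.

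\begin{lemma}\label{lem:range}
During a search, $0\le y\le1-m/2$. After an unsuccessful search, the new margin belongs to $[m/2,3m/4]$.
\end{lemma}

\begin{proof}
At each $t_j$ before the end of the search we have $u=0$, and hence $y(t_j)\in(\eta,1-3m/4)$. Since $\ell_j\le m/4$, it follows that $y(t_j)+\ell_j<1-m/2$. So if $y$ reaches $0$ or $1-m/2$, the control \eqref{eq:stroke} vanishes and \eqref{eq:stop} holds. An unsuccessful search therefore ends with $y\in[1-3m/4,1-m/2]$.
\end{proof}

In particular, $|x|<1$ along every trajectory, and Lemma~\ref{lem:reduction} applies. Between switching instants, the closed loop is a differential equation which is measurable in $t$ and locally Lipschitz in $z$. Its solution is unique and, by Lemma~\ref{lem:reduction}(a), does not escape. It remains to show that the switching instants do not accumulate.

\begin{lemma}\label{lem:search}
If $\gamma\in\Gamma$, every search ends before its deadline.
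\end{lemma}

\begin{proof}
Suppose that a search continues on all of $[t_0,\tau)$. Write $\omega=\omega_\tau$ and $B=B(\tau)$.

\emph{Step 1: infinitely many strokes have the right sign and enough authority.} By \eqref{eq:regular} and \eqref{eq:nonflat}, there are $c>0$ and times $t^*<\tau$, arbitrarily close to $\tau$, with $|\tilde\gamma(t^*)|\ge c\,\omega(t^*)$. Let $t^*\in[t_j,t_{j+1}]$. Since $t^*\le(t_j+\tau)/2$ and $\omega$ is nonincreasing, \eqref{eq:grid} gives
\begin{equation}\label{eq:small}
2\ell_j+\varpi(2\ell_j)\le(\tau-t_j)\,\omega(t^*).
\end{equation}
The interval $[t_j,t_{j+2}]$ has length at most $2\ell_j$. On it, for $j$ large,
\[
|\tilde\gamma-\tilde\gamma(t^*)|\le L(\tau-t_j)\,\omega(t^*)\le c\,\omega(t^*)/2 .
\]
So $g=\lambda\tilde\gamma/\rho$ has a constant sign there, and $|g|\ge c'\omega(t^*)$ with $c'>0$ independent of $j$. By \eqref{eq:small}, $|g|\ge\ell_j\ge\ell_{j+1}$ for $j$ large. Strokes $j$ and $j+1$ have opposite signs. Consequently there are infinitely many indices $i$ such that
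\begin{equation}\label{eq:good}
(-1)^isg\le-\ell_i\quad\text{a.e. on }[t_i,t_{i+1}].
\end{equation}

\emph{Step 2: a short stroke of this kind ends the search.} Put $\ell=\ell_i$, $q=y(t_i)+\ell$ and $\theta=\ell/(4B)$. By \eqref{eq:stroke} and \eqref{eq:good},
\[
\dot y\le B-\ell^{-4}\min\{t-t_i,\,t_{i+1}-t\}\,y^+(q-y)^+ .
\]
In particular $y(t_i+\theta)\le q-3\ell/4$. For $t\in[t_i+\theta,t_{i+1}-\theta]$ and $\eta/2\le y\le q-\ell/2$, we get
\[
\dot y\le B-\frac{\eta}{16B\ell^2}\le-\frac2\ell
\]
if $\ell$ is small enough. This time interval has length at least $\ell/2$, and $y<1$. Hence $y$ stays below $q-\ell/2$, reaches $\eta/2$, and satisfies $y(t_{i+1}-\theta)\le\eta/2$. It follows that $y(t_{i+1})\le\eta/2+\ell/4\le\eta$ for $\ell$ small. Since $u(t_{i+1})=0$, condition \eqref{eq:stop} holds at $t_{i+1}$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:rescue}
If $\gamma\in\Gamma$, every rescue consists of finitely many searches and ends with $|x|\le\eta$.
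\end{lemma}

\begin{proof}
Let the rescue start at time $a$. By Lemma~\ref{lem:range}, the margin of its $n$-th search, $n\ge0$, is at most $\eta(3/4)^n$. All the deadlines are therefore smaller than $a+1$. Put $B=B(a+1)$.

On stroke $j$ of a search, $u=0$ whenever $y\ge y(t_j)+\ell_j$. Hence $y\le y(t_j)+(1+B)\ell_j$ on this stroke. Summing over the strokes gives
\[
y\le1-m+(1+B)m^2/2
\]
during the whole search. As soon as $(1+B)m<1/2$, this is less than $1-3m/4$. The search, which ends by Lemma~\ref{lem:search}, is then successful.
\end{proof}

By Lemmas~\ref{lem:search} and~\ref{lem:rescue}, each rescue has finitely many switching instants. Between two rescues, $|x|$ rises from at most $\eta$ to $1-\eta$ with $u=0$. Within $[0,S]$ this takes a time at least $(1-2\eta)/B(S)$. So the trajectory exists on $\R_+$ with $|x|<1$, and Lemma~\ref{lem:reduction}(a) completes the proof of Theorem~\ref{thm:1}.\hfill$\square$

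\subsection{Examples}

Call a class \emph{admissible} if statement (i) of Theorem~\ref{thm:1} holds. For $E\subset\R$, let $\Gamma_E$ be the class of $C^\infty$ gains with no zero in $E$.

\begin{corollary}\label{cor:examples}
The following classes are admissible:
\begin{itemize}
\item[(a)] the class of all $\gamma\in\G$ such that, for every $\tau>0$, there is an integer $k$ with $\els_{t\uparrow\tau}|\gamma(t)|(\tau-t)^{-k}>0$; it contains all nonzero real-analytic gains and all gains $\gamma\ge\gamma_m>0$;
\item[(b)] any countable union of subsets of $\G\cap C(\R_+)$ that are compact for locally uniform convergence, provided that no member vanishes on an interval;
\item[(c)] $\Gamma_E$, for any dense set $E$.
\end{itemize}
The following classes are not admissible:
\begin{itemize}
\item[(d)] the class of nonnegative $C^\infty$ gains with at most one zero;
\item[(e)] $\Gamma_{\Q}\cup\Gamma_{\Q+\sqrt2}$.
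\end{itemize}
In particular, no admissible class contains all the others.
\end{corollary}

\begin{proof}
For (a), use $\omega(t)=e^{-1/(\tau-t)}$. For (c), use $\omega=1$ at the positive instants of $E$.

For (b), write the class as $\bigcup_{n\ge1}K_n$ with $K_n$ compact and nonempty. The function $m_n(t)=\min_{\gamma\in K_n}\max_{[t,\tau]}|\gamma|$ is positive and nonincreasing on $[0,\tau)$. So is
\[
\omega(t)=\min\{m_n(t): 1\le n\le1+1/(\tau-t)\}.
\]
If $\gamma\in K_n$ and $t$ is close to $\tau$, then $|\gamma|\ge\omega(t)/2\ge\omega/2$ on a subinterval of $(t,\tau)$. This is \eqref{eq:nonflat}.

For (d), fix $\tau$ and a gauge $\omega$. Take smooth functions $\beta_n\ge0$, $n\ge1$, with compact supports in $\R_+\setminus\{\tau\}$, whose positivity sets cover $\R_+\setminus\{\tau\}$. Multiply them by small positive constants so that $\|\beta_n\|_{C^n}\le2^{-n}$ and $\beta_n(t)\le2^{-n}(\tau-t)\omega(t)$ for $t<\tau$. Then $\gamma=\sum_n\beta_n$ is smooth, vanishes only at $\tau$, and is $o(\omega)$. The class is thus flat at every instant.

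Class (e) contains class (d). Since it is the union of two admissible classes, the last assertion follows.
\end{proof}

Consider the third order example of \cite{COLF}, where $\phi=3(1+4t)$ and $\gamma=3+0.5\sin5t$. Remove the constant term of the gain, so that $\gamma=0.5\sin5t$. The perturbation is unbounded and the gain changes sign infinitely often. By (a), the controller with $D=\Q\cap(0,\infty)$ and $\omega_\tau(t)=e^{-1/(\tau-t)}$ still enforces \eqref{eq:objective} for any $\mu$. It does so unchanged for every other nonzero analytic gain.

\begin{remark}
The regularity assumption $\Gamma\subset\G$ cannot simply be dropped. The class of all measurable gains with $|\gamma|=1$ is non-flat everywhere, but it is not admissible. Indeed, suppose that a controller serves it. Take $z(0)=0$ and $\phi\equiv1+\mu(1)$, and start with the constant gain for which $\gamma u(0)\ge0$. Each time $\gamma u$ reaches $-1$, reverse $\gamma$ and extend the trajectory. Then $\dot z_r\ge\mu(1)$. If the reversals do not accumulate in $[0,1]$, we get $z_r(1)\ge\mu(1)$. If they do, the trajectory built so far corresponds to a gain of the class. It must then extend with a continuous control, although $u$ alternates between $1$ and $-1$. Both cases are impossible.
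\end{remark}

\section{Case 2}\label{sec:case2}

\subsection{Adaptive controller design}\label{ssec:design2}

The controller of Section~\ref{sec:case1} gives no estimate of the size of $u$. We first identify the size that cannot be avoided. For $B,\vep>0$, define
\begin{multline}\label{eq:U}
U_\gamma(B,\vep)=\inf\Big\{U\ge0:\ \int_I\big(B-U|\gamma(t)|\big)\,dt\le\vep\\
\text{for every bounded interval }I\subset\R_+\Big\},
\end{multline}
with $\inf\emptyset=\infty$. If $U_\gamma(B,\vep)$ is finite, the inequalities in \eqref{eq:U} hold for all $U\ge U_\gamma(B,\vep)$. When $|\gamma|\ge\gamma_m$, one has $U_\gamma(B,\vep)\le B/\gamma_m$, the classical sliding mode amplitude.

\begin{proposition}\label{prop:lower}
Let $\mu\equiv\vep$ and $z(0)=0$, and let $\gamma$ be any gain.
\begin{itemize}
\item[(a)] Any input, causal or not, that keeps $|z|<\vep$ when $\phi\equiv\phi_M$ satisfies $\sup|u|\ge U_\gamma(\phi_M,2\vep)$.
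\item[(b)] Let a controller, which may depend on $\gamma$ and $\phi_M$, achieve the objective for $\gamma$ and all $|\phi|\le\phi_M$. For every $U<U_\gamma(\phi_M,\vep)$, there are such a $\phi$ and a trajectory with $\sup|u|>U$. If $\gamma$ is periodic, they can be chosen so that also $\limsup_{t\to\infty}|u(t)|\ge U$.
\end{itemize}
\end{proposition}

\begin{proof}
If $|u|\le U$ and $\phi\equiv\phi_M$, the increment of $z_r$ over $I$ is at least $\int_I(\phi_M-U|\gamma|)$ and less than $2\vep$. This proves (a).

For (b), take $I=[a,b]$ with $\int_I(\phi_M-U|\gamma|)>\vep$. Let $\phi=0$ before $a$ and $\phi=\phi_M\sgn z_r(a)$ on $I$. If $|u|\le U$ on $I$, then $|z_r(b)|>\vep$, which is excluded. If $\gamma$ is periodic, repeat this on infinitely many disjoint translates of $I$ by multiples of the period.
\end{proof}

To approach this bound, we keep the rescues and replace the periods with $u=0$ by \emph{regulation phases}. Recall that now $\rho=c_r\vep$. Each phase has a level $k\ge0$, with parameters
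\begin{equation}\label{eq:level}
\begin{gathered}
U_k=\eta(1+\eta)^k,\qquad \Delta_k=\frac{\eta^2\rho}{5U_k^2},\\
H_k+\varpi(H_k)=\Delta_k,\qquad N_k=2+\lceil1/\Delta_k\rceil .
\end{gathered}
\end{equation}
A phase of level $k$ is divided into consecutive \emph{windows} of length $H_k$, and each window into $N_k$ equal \emph{slots}. On a slot, with $\vartheta\in[0,1]$ the elapsed fraction of the slot, apply
\begin{equation}\label{eq:slot}
u=\sigma U_k\min\{1,N_k\vartheta,N_k(1-\vartheta)\}\,
\min\Big\{1,\frac{(1-\eta-|x|)^+}{\eta}\Big\}.
\end{equation}
The sign $\sigma\in\{-1,1\}$ is chosen as follows. Let $s$ be the sign of $x$ at the beginning of the window. The first two slots use $\sigma=1$ and $\sigma=-1$. Each later slot uses the sign for which the mean increment of $sx$, over the earlier slots of the window with that sign, is smaller. Ties are resolved in favor of $\sigma=1$.

The phase ends when $|x|=1-\eta$. At that time $u=0$, and a rescue starts. The first phase begins at time $0$ with level $0$. After a rescue, the level is raised from $k$ to $k+1$ if the preceding phase began at a time at least $\bar t+k$. Otherwise it is unchanged.

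The main result of this section is the following. It is proved in Section~\ref{ssec:proof2}.

\begin{theorem}\label{thm:2}
Let $\mu\equiv\vep$ and $\eta\in(0,1/8]$, and let $\Gamma\subset\G$ be non-flat at a dense set of instants. The controller above achieves the objective for all $\gamma\in\Gamma$ and all locally bounded $\phi$. If moreover \eqref{eq:case2} holds, then for every initial state
\begin{equation}\label{eq:bound}
\limsup_{t\to\infty}|u(t)|\le(1+\eta)\max\{\eta L,\,U^*\},
\end{equation}
where
\[
U^*=U_\gamma\big(\phi_M+(d_r+\eta)\vep,\ (1-6\eta)c_r\vep\big).
\]
If $U^*<\infty$, only finitely many rescues occur.
\end{theorem}

Say that $\gamma$ is \emph{persistently exciting on every time scale} if
\begin{equation}\label{eq:PE}
\inf_{t\ge0}\int_t^{t+h}|\gamma|>0\quad\text{for every }h>0 .
\end{equation}

\begin{corollary}\label{cor:optimal}
In the setting of Theorem~\ref{thm:2}, let $\gamma\in\Gamma$ satisfy the bounds on $\gamma$ in \eqref{eq:case2}.
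\begin{itemize}
\item[(a)] If \eqref{eq:PE} holds, the control is bounded for every bounded $\phi$. If \eqref{eq:PE} fails, there is a constant $\phi$ for which no bounded input keeps $|z|<\vep$ from $z(0)=0$.
\item[(b)] If $r=1$ and \eqref{eq:PE} holds, the right-hand side of \eqref{eq:bound} tends to the lower bound $U_\gamma(\phi_M,\vep)$ of Proposition~\ref{prop:lower}(b) as $\eta\to0$.
\end{itemize}
\end{corollary}

\begin{remark}
The estimate \eqref{eq:bound} is an ultimate bound. Before the last rescue, the control may be much larger. Note also that the controller need not find the sign of $\gamma$, which the perturbation can conceal when $U_k|\gamma|\le\phi_M$. Lemma~\ref{lem:window} below shows that concealing it brings the perturbation essentially no advantage.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:2}}\label{ssec:proof2}

The level in force at time $t$ is at most $t+1$. On a bounded time interval, the slot lengths are therefore bounded below, and $|\dot x|$ is bounded during regulation phases. Each completed phase takes $|x|$ from at most $\eta$ to $1-\eta$, so there are finitely many phases in that interval. With Lemmas~\ref{lem:range}--\ref{lem:rescue}, this proves the first assertion, as in Section~\ref{ssec:proof1}.

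Now assume \eqref{eq:case2} and $U^*<\infty$, since otherwise there is nothing more to prove. Let $k_*$ be the smallest level with $U_{k_*}\ge\max\{\eta L,U^*\}$. Since $U_0=\eta\le\eta L$,
\begin{equation}\label{eq:kstar}
U_{k_*}\le(1+\eta)\max\{\eta L,U^*\}.
\end{equation}
We write $U,\Delta,H,N$ for the parameters of level $k_*$, and $F=\phi_M+d_r\vep$.

\begin{lemma}\label{lem:window}
Let $W=[a,a+H]$ be a window of level $k_*$, with $a\ge\bar t$, on which $|x|\le1-2\eta$. Then, with $s=\sgn x(a)$,
\begin{equation}\label{eq:window}
\rho s\big(x(a+H)-x(a)\big)\le\int_W\big(F+\eta\vep-U|\gamma|\big)\,dt .
\end{equation}
\end{lemma}

\begin{proof}
The last factor of \eqref{eq:slot} equals one on $W$, and the trapezoidal factor has mean $1-1/N$ over a slot. Put $\ell=H/N$ and $\delta=L\varpi(H)$, so that $|\gamma-\gamma(a)|\le\delta$ on $W$. Let $\sigma^*=-s\sgn\gamma(a)$. By Lemma~\ref{lem:reduction}(c), the increment of $\rho sx$ over a slot with sign $\sigma^*$ is at most $\ell R$, where
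\[
R=F+U\delta-U|\gamma(a)|(1-1/N).
\]
Over an arbitrary slot, it is at most $\ell(F+UL)$.

Suppose that the sign $-\sigma^*$ is used $n$ times in $W$. Then $n\ge1$. If $n\ge2$, its last use was decided by the comparison rule. At that moment, the mean increment of $\rho sx$ over its first $n-1$ slots was at most the mean increment for $\sigma^*$, and hence at most $\ell R$. Thus, for every $n\ge1$, the left-hand side of \eqref{eq:window} is at most
\[
(N-1)\ell R+\ell(F+UL).
\]
Since $(N-1)^2/N\ge N-2$ and $|\gamma(a)|\le L$, this is at most
\begin{multline*}
H\Big(F-U|\gamma(a)|+U\delta+\frac{3UL}N\Big)\\
\le\int_W\Big(F-U|\gamma|+2U\delta+\frac{3UL}N\Big)dt .
\end{multline*}
Finally, $\varpi(H)\le\Delta$, $1/N\le\Delta$ and $L\le U/\eta$. Therefore
\[
2U\delta+3UL/N\le5U^2\Delta/\eta=\eta\rho\le\eta\vep .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:forever}
A regulation phase of level $k_*$ that begins at or after time $\bar t$ never ends.
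\end{lemma}

\begin{proof}
Since $U\ge U^*$, every bounded interval $I$ satisfies
\begin{equation}\label{eq:budget}
\int_I\big(F+\eta\vep-U|\gamma|\big)\,dt\le(1-6\eta)\rho .
\end{equation}
Taking $I$ long shows that $F\le UL$. Hence, within one window, $x$ varies by at most
\[
H(F+UL)/\rho\le2\Delta U^2/(\eta\rho)\le\eta .
\]
Let $x_0,x_1,\dots$ be the values of $x$ at the beginnings of the windows, so that $|x_0|\le\eta$. Suppose that $|x|$ first reaches $1-2\eta$ in window $j$. Let $i\le j$ be the last index with $|x_i|\le\eta$.

If $i=j$, then $|x|\le2\eta<1-2\eta$ in window $j$, a contradiction. If $i<j$, then $|x_{i+1}|\le2\eta$. The numbers $x_{i+1},\dots,x_j$ exceed $\eta$ in modulus and consecutive ones differ by at most $\eta$, so they have the same sign. Adding \eqref{eq:window} over windows $i+1,\dots,j-1$ and using \eqref{eq:budget} gives
\[
|x_j|\le2\eta+(1-6\eta)=1-4\eta .
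\]
Then $|x|\le1-3\eta$ in window $j$, again a contradiction. So $|x|<1-2\eta$ throughout the phase.
\end{proof}

By Lemma~\ref{lem:forever}, the level is never raised beyond $k_*$. If there were infinitely many rescues, the starting times of the phases would tend to infinity, and the level would be raised indefinitely. So there is a last phase, on which $|u|\le U_{k_*}$. Together with \eqref{eq:kstar}, this proves Theorem~\ref{thm:2}.\hfill$\square$

\begin{proof}[Proof of Corollary~\ref{cor:optimal}]
Assume \eqref{eq:PE}. Given $B,\vep>0$, let $m>0$ be the infimum in \eqref{eq:PE} for $h=\vep/B$, and take $U=\vep/m$. An interval of length $h$ contributes at most $0$ to the integral in \eqref{eq:U}, and a shorter one contributes at most $\vep$. Hence $U_\gamma$ is finite everywhere. The control, being continuous and ultimately bounded, is bounded.

If \eqref{eq:PE} fails for some $h$, then $U_\gamma(4\vep/h,2\vep)=\infty$, and Proposition~\ref{prop:lower}(a) applies with $\phi\equiv4\vep/h$. This proves (a).

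The constraints in \eqref{eq:U} are linear in $(B,\vep,U)$, so $U_\gamma$ is convex on $(0,\infty)^2$. Under \eqref{eq:PE} it is finite, and therefore continuous. Since $c_1=1$ and $d_1=0$, (b) follows.
\end{proof}

\subsection{An example}

Let $\gamma(t)=\sin t$, regarded as an unknown member of class (a) of Corollary~\ref{cor:examples}. If $U\ge\pi B/2$, the integral of $B-U|\sin t|$ over a period is nonpositive. The largest integral in \eqref{eq:U} is then taken over an interval around a single zero, and it equals
\[
2\big(B\alpha-U(1-\cos\alpha)\big),\qquad\alpha=\arcsin(B/U).
\]
This is equivalent to $B^2/U$ as $B/U\to0$. Hence
\[
U_\gamma(B,\vep)\sim\frac{B^2}{2\vep}\qquad\text{as }B/\vep\to\infty .
\]
By Proposition~\ref{prop:lower}, crossing the zeros of the gain requires an amplitude of order $\phi_M^2/\vep$, instead of the order $\phi_M$ needed for a gain bounded away from zero. Theorem~\ref{thm:2} attains this order for every $r$. For fixed $\vep$ and $\phi_M\to\infty$, the ratio of the upper bound \eqref{eq:bound} to the lower bound $U_\gamma(\phi_M,\vep)$ tends to
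\[
\frac{1+\eta}{(1-6\eta)c_r}.
\]
For $r=1$ this ratio is arbitrarily close to one when $\eta$ is small. The controller uses neither $\phi_M$, nor the sign of the gain, nor the location of its zeros.

\section{Conclusion}\label{sec:conclusion}

For gains with the regularity \eqref{eq:regular}, and with exact state measurements, a predefined neighborhood can be enforced by a continuous deterministic controller exactly when the class of gains is non-flat at a dense set of instants. This condition replaces the positive lower bound on the gain, and it is the same for bounded and for unbounded perturbations.

Under the bounds of Case 2, the control can in addition be kept bounded for all bounded perturbations exactly when the gain is persistently exciting on every time scale. For such gains and $r=1$, its ultimate amplitude approaches the least amplitude needed by a controller that knows the gain and the perturbation bound. Sharp constants for $r\ge2$, estimates of the transient peaks, and the effects of noise and of limited actuator bandwidth are not treated here.

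\end{document}
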